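# Sceptical choice revision

Claude

*Autonomous unpublished manuscript*

**Abstract.** A choice revision takes a finite set of sentences and incorporates at least one of them. We ask which operations arise when several choice revisions are applied to the same consistent belief set and only the common beliefs are kept. For choice revisions satisfying Zhang's postulates, including success and consistency, we characterize these intersections by five postulates, and also by multiple believability relations with a weakened union postulate. One of the five postulates mentions an unboundedly large number of inputs, and this cannot be avoided. If there are exactly $N\geq5$ maximal consistent sets other than the original belief set, then universal postulates mentioning at most $n$ inputs each can characterize the intersections if and only if $n\geq N+1$. If there are infinitely many, no $n$ suffices. In the infinite case the same impossibility holds for intersections of $k$ choice revisions, for every fixed $k\geq2$, and for the select-and-intersect method on partially ordered outcome sets. For a single choice revision, $n=2$ suffices.

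**Keywords:** choice revision, select-and-intersect, multiple believability relation, axiomatizability, order dimension

## 1 Introduction

The theory of belief change describes how an agent should adjust her beliefs to new information. Often several adjustments are equally defensible. The traditional response, which goes back to Alchourrón, Gärdenfors and Makinson (AGM) [2], is to select the best candidates and believe what they have in common.

In *choice revision*, a term due to Fuhrmann [6], the agent receives a set of sentences and need only accept part of it. Hansson constructed this operation within descriptor revision [8, 9], where a single outcome is picked directly. Zhang [16] axiomatized the construction for finite languages, and gave a second modelling, by multiple believability relations, that does not need finiteness. Choice revision on belief bases is treated in [15].

Zhang sets the select-and-intersect method aside because it does not preserve success: if one candidate contains $\varphi$ and another $\neg\varphi$, their intersection may contain no element of the input $\{\varphi,\neg\varphi\}$. The intersection nevertheless has a clear meaning. It is what a group of agents will agree on after each has made her own choice. It is also what an observer can predict about an agent whose preferences are only partly known. This suggests a question which, as far as we know, has not been raised: *what laws govern the beliefs that several choice revisions have in common?*

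Two classical results lead one to expect simple laws. The intersections of rational consequence relations are the preferential relations [12], whose rules mention at most three antecedents [11]. On a finite set of alternatives, the choice functions that collect the best elements of several linear orders are characterized by two conditions, each comparing two menus [1]. Preferences over sets of worlds also occur in recent work on nonmonotonic team logics [13], with representation theorems for the cumulative case [10]. In these logics premises and conclusions come from the same language, and in [1] the chosen alternatives are themselves observed. In our problem the input demands that *one of several* sentences be believed, while the output records only individual common beliefs. It conceals which belief sets were chosen.

We show that this changes the answer. The intersections have an axiomatic characterization, but the number of inputs that its postulates must mention grows with the number of possible worlds, and we determine that number exactly. With infinitely many worlds there is no bound, even for two agents. Impossibility results of this general kind are known for distance-based revision, from Schlechta [14] and Ben-Naim [4].

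Section 2 fixes notation. Section 3 introduces sceptical choice revision and gives a representation theorem. Section 4 models it by multiple believability relations. Section 5 contains the results on the size of postulates, and Section 6 concludes. The proofs are collected in the appendix.

## 2 Preliminaries

$\mathcal L$ is a propositional language with finitely or infinitely many variables. As in [16], the consequence operation $\mathrm{Cn}$ is supraclassical and compact and has the deduction property. A *belief set* is a set closed under $\mathrm{Cn}$, and a *world* is a maximal consistent set. Every belief set is the intersection of the worlds that include it. Throughout, $K$ is a fixed consistent belief set.

An *input* is a non-empty finite set of sentences, and $A,B,C$ range over inputs. We omit the empty input, which in [16] leaves $K$ unchanged. An *operation* $\star$ on $K$ assigns a set of sentences $K\star A$ to every input $A$.

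A set $X$ *meets* $A$ if $X\cap A\neq\emptyset$. The disjunction of the elements of $A$ is $\bigvee A$. We put $A\otimes B=\{\varphi\wedge\psi\mid\varphi\in A,\ \psi\in B\}$ and abbreviate $A\otimes\{\psi\}$ to $A\otimes\psi$.

## 3 Sceptical choice revision based on choice revision

### 3.1 Basics of choice revision

We start from the second of the two variants studied in [16].

**Definition 1.** An operation $\ast$ on $K$ is a *standard choice revision* iff it satisfies:

- $\mathrm{Cn}(K\ast A)=K\ast A$. (**closure**)
- $K\ast A$ meets $A$. (**success**)
- If $K$ meets $A$, then $K\ast A=K$. (**confirmation**)
- If $K\ast A$ meets $B$ and $K\ast B$ meets $A$, then $K\ast A=K\ast B$. (**reciprocity**)
- If $A$ has a consistent element, then $K\ast A$ is consistent. (**consistency**)

Success and reciprocity immediately yield two further properties discussed in [16]:

- If $A\subseteq B$ and $K\ast B$ meets $A$, then $K\ast A=K\ast B$. (**cautiousness**)
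- $K\ast(A\cup B)$ equals $K\ast A$ or $K\ast B$. (**dichotomy**)

### 3.2 Intersections of choice revisions

**Definition 2.** An operation $\star$ on $K$ is a *sceptical choice revision* iff there is a non-empty family $(\ast_i)_{i\in I}$ of standard choice revisions on $K$ such that, for every $A$,
$$K\star A=\bigcap_{i\in I}K\ast_iA .$$
We call the $\ast_i$ *agents* for $\star$.

For example, let $K=\mathrm{Cn}(\emptyset)$ and $A=\{p,q\}$. If one agent adopts $\mathrm{Cn}(\{p\wedge r\})$ and the other $\mathrm{Cn}(\{q\wedge r\})$, the sceptical outcome is $\mathrm{Cn}(\{(p\vee q)\wedge r\})$. It contains no element of $A$, but it goes beyond $\bigvee A$.

### 3.3 Postulates and representation theorem

Let $\star$ be any operation on $K$. A belief set $X$ *respects* $C$ iff either $X$ does not meet $C$ or $K\star C\subseteq X$. The set $\mathcal L$ respects every input, and respecting $C$ is preserved under intersections. We can therefore define:

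> $\mathrm{Cn}_B(\varphi)$ is the least belief set that contains $\varphi$ and respects every input $C\subseteq B$.

This set records the commitments of an agent who picks $\varphi$ from $B$. If her new beliefs meet a smaller input $C$, she would have chosen them from $C$ as well, so she must accept $K\star C$. Doing so may make her beliefs meet another subset of $B$, and so on.

Consider the following postulates:

- $(\star1)$ $\mathrm{Cn}(K\star A)=K\star A$. (**closure**)
- $(\star2)$ $\bigvee A\in K\star A$. (**weak success**)
- $(\star3)$ If $K$ meets $A$, then $K\star A=K$. (**confirmation**)
- $(\star4)$ If $A$ has a consistent element, then $K\star A$ is consistent. (**consistency**)
- $(\star5)$ If $A\subseteq B$ and $\mathrm{Cn}_B(\varphi)$ meets $A$ for every $\varphi\in B$, then $K\star A=K\star B$. (**strong cautiousness**)

According to $(\star5)$, if every way of choosing from $B$ commits one to some element of $A$, then the options outside $A$ make no difference.

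**Theorem 1.** *An operation on $K$ satisfies $(\star1)$ through $(\star5)$ iff it is a sceptical choice revision.*

### 3.4 More properties of sceptical choice revision

**Observation 1.** *Let $\star$ be a sceptical choice revision. Then:*

1. $K\star B=\bigcap_{\varphi\in B}\mathrm{Cn}_B(\varphi)$.
2. $(K\star A)\cap(K\star B)\subseteq K\star(A\cup B)$. (**overlap**)
3. *$\star$ is standard iff it satisfies success.*

The first item presents $K\star B$ as an intersection of at most $|B|$ belief sets that meet $B$, however many agents there are.

One can also apply the select-and-intersect method directly to an outcome set, by allowing its ordering to be partial. The resulting structures are a special case of the cumulative ordered models of [11], here used with sets as inputs. Write $\mathbb X^A$ for the set of members of $\mathbb X$ that meet $A$.

**Definition 3.** An *ordered outcome set* is a partially ordered set $(\mathbb X,\leq)$ of belief sets such that:

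1. $K$ is its least and $\mathcal L$ its greatest element.
2. Every consistent sentence belongs to a consistent member of $\mathbb X$.
3. For every $A$ and $X\in\mathbb X^A$, there is a minimal element $Y$ of $\mathbb X^A$ with $Y\leq X$.

The operation *based on* it is given by $K\star A=\bigcap\min\mathbb X^A$.

**Observation 2.** *Every operation based on an ordered outcome set is a sceptical choice revision.*

For instance, place the worlds between $K$ and $\mathcal L$ in the order given by a system of spheres centred on $K$ [7]. The resulting operation is AGM revision by $\bigvee A$. Sceptical choice revision thus covers both this operation and standard choice revision.

## 4 An alternative modelling for sceptical choice revision

### 4.1 Postulates on multi-believability relations

A multi-believability relation compares inputs. The reading of $A\preceq B$ is that coming to believe some element of $A$ is no harder than coming to believe some element of $B$. We write $\simeq$ for the symmetric part. The *standard* relations of [16] satisfy, among others, the following postulates on inputs:

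- If $A\preceq B$ and $B\preceq C$, then $A\preceq C$. (**transitivity**)
- If $A\simeq B$, then $A\simeq A\otimes B$. (**coupling**)
- If each element of $B$ entails some element of $A$, then $A\preceq B$. (**counter dominance**)
- $A\preceq B$ for all $B$ iff $K$ meets $A$. (**minimality**)
- If $A\preceq B$ for all $A$, then $B$ has no consistent element. (**maximality**)
- $A\preceq A\cup B$ or $B\preceq A\cup B$. (**union**)

Zhang shows that union, with transitivity and counter dominance, makes any two inputs comparable. We replace it by one of its consequences under transitivity:

- If $C\preceq A$ and $C\preceq B$, then $C\preceq A\cup B$. (**weak union**)

### 4.2 Sceptical choice revision constructed from multi-believability relations

Following [16], $\star$ is *determined by* $\preceq$ iff $K\star A=\{\psi\mid A\simeq A\otimes\psi\}$ for every input $A$. By [16, Theorem 5], the standard choice revisions are exactly the operations determined by standard relations.

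**Theorem 2.** *An operation on $K$ is a sceptical choice revision iff it is determined by a relation on inputs satisfying transitivity, coupling, counter dominance, minimality, maximality and weak union.*

It follows that disagreement among the agents cannot be detected with single sentences.

**Observation 3.** *Every sceptical choice revision agrees with some standard choice revision on all singleton inputs.*

## 5 The size of postulates

### 5.1 Sceptical choice revision in general

Each postulate in Definition 1 mentions the outcomes of at most two inputs. Strong cautiousness mentions the outcomes of all subsets of $B$. One might hope to shorten it, since a similar reduction succeeds in [16, Observation 5], where reciprocity implies its generalization to cycles of any length.

**Definition 4.** A class of operations on $K$ is *$n$-local* iff, for every operation outside the class, there is a set of at most $n$ inputs such that no member of the class agrees with it on all of them.

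Call a postulate *universal of size $n$* if it asserts that, for all $A_1,\dots,A_n$, some fixed relation holds between $K$, the $A_i$ and the $K\star A_i$. The relation is arbitrary. It may involve $\mathrm{Cn}$, or say that one input is the union of two others.

A violation of such a postulate is witnessed by $n$ inputs. So any set of such postulates, even an infinite one, defines an $n$-local class. Conversely, an $n$-local class is defined by the postulate that any $n$ outcomes agree with those of some member. In particular, the standard choice revisions form a 2-local class.

**Theorem 3.** *Let $N$ be the number of worlds other than $K$, and suppose that $N\geq5$. The class of sceptical choice revisions on $K$ is $n$-local iff $n>N$. In particular, if $N$ is infinite, it is $n$-local for no natural number $n$.*

Thus, in classical logic with $v\geq3$ variables and an incomplete $K$, the least possible size is exactly $2^v+1$.

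### 5.2 A fixed number of agents

The *dimension* of a finite partial order is the least number of linear orders whose intersection it is [5]. The number of agents needed for a sceptical choice revision generalizes this notion.

**Observation 4.** *Let $P$ be a finite partial order with at least two elements, and suppose that there are more than $|P|$ worlds. Then there is a sceptical choice revision on $K$ for which the least possible number of agents is the dimension of $P$.*

Baker, Fishburn and Roberts [3] showed that partial orders of dimension two have no finite axiomatization. We use the same familiar obstruction, the crown, together with the standard examples of [5]. An additional argument is needed because a single input can involve every point of the order.

**Theorem 4.** *Suppose that there are infinitely many worlds. For all $k\geq2$ and $n\geq1$ there is a sceptical choice revision on $K$ that is not an intersection of $k$ standard choice revisions, although on any $n$ inputs it agrees with such an intersection. Hence the intersections of $k$ standard choice revisions form an $n$-local class for some $n$ iff $k=1$.*

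### 5.3 Ordered outcome sets

Restricting attention to the construction in Definition 3 does not restore a bound either.

**Theorem 5.** *Suppose that there are infinitely many worlds. If a class of sceptical choice revisions on $K$ contains all operations based on ordered outcome sets, then it is $n$-local for no $n$.*

## 6 Conclusion and future work

The common beliefs of standard choice revisions obey exactly the postulates $(\star1)$ through $(\star5)$ (Theorem 1). For multi-believability relations, passing from one agent to many amounts to giving up comparability and weakening union (Theorem 2). For the operations the effect is much larger. With $N\geq5$ worlds other than $K$, the required size of universal postulates rises from $2$ to $N+1$ (Theorem 3). With infinitely many worlds it is unbounded, even for two agents or a single partially ordered outcome set (Theorems 4 and 5).

Three matters are left open. First, we have assumed success and consistency, so agents who may reject an input altogether are not covered. Secondly, we have not given explicit postulates for a fixed number of agents or for ordered outcome sets. Finally, our agents share their original beliefs, and it would be natural to let these differ.

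## Appendix: Proofs

**Lemma 1.** *Take a well-ordered list of belief sets that begins with $K$ and ends with $\mathcal L$, and let $K\ast A$ be its first entry that meets $A$. Then $\ast$ satisfies closure, success, confirmation and reciprocity. It is standard if every consistent sentence belongs to an entry preceding all inconsistent entries.*

*Proof for Lemma 1.* Under the hypothesis of reciprocity, the position selected for each of the two inputs is no later than that selected for the other. So the positions coincide. The rest is immediate. ∎

Fix a well-ordering of the worlds. For a finite list $\lambda$ of consistent belief sets, let $\ast_\lambda$ be the standard choice revision given by the list consisting of $K$, then $\lambda$, then the worlds, then $\mathcal L$. Write $\ast_0$ when $\lambda$ is empty. Note that $\ast_\lambda$ agrees with $\ast_0$ on inputs that meet $K$, and on inputs that meet no entry of $\lambda$.

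**Lemma 2.** *Let $V$ be a finite index set. For any distinct worlds $W_u$ $(u\in V)$ there are pairwise incompatible sentences $\delta_u\in W_u$. For non-empty $S\subseteq V$ put*
$$\sigma_S=\bigvee_{u\in S}\delta_u,\qquad [S]=\mathrm{Cn}(\{\sigma_S\}).$$
*Then $[S]\cap[T]=[S\cup T]$; $\sigma_T\in[S]$ iff $S\subseteq T$; and $\neg\delta_u\in[S]$ iff $u\notin S$. If there are more than $|V|$ worlds, the $W_u$ and $\delta_u$ can be chosen so that $\sigma_V\notin K$.*

*Proof for Lemma 2.* For $u\neq v$ take $\theta_{uv}\in W_u\setminus W_v$, and let $\delta_u=\bigwedge_{v\neq u}(\theta_{uv}\wedge\neg\theta_{vu})$. These sentences are consistent and pairwise incompatible, which gives the three properties. For the last claim, apply the construction to $|V|+1$ worlds, where the extra world includes $K$. That world contains $\neg\sigma_V$. ∎

*Proof for Theorem 1.* *From construction to postulates:* $(\star1)$ through $(\star4)$ are immediate. Let $\ast$ be an agent for $\star$. If $C\subseteq B$ and $K\ast B$ meets $C$, then $K\ast B=K\ast C\supseteq K\star C$ by cautiousness. So $K\ast B$ respects every $C\subseteq B$, and by success
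$$\mathrm{Cn}_B(\varphi)\subseteq K\ast B\quad\text{for some }\varphi\in B.\tag{1}$$
Under the hypothesis of $(\star5)$, it follows that $K\ast B$ meets $A$, so $K\ast A=K\ast B$. As this holds for every agent, $K\star A=K\star B$.

*From postulates to construction:* Suppose that $\psi\notin K\star A$. We construct a standard $\ast$ such that $\psi\notin K\ast A$ and $K\star C\subseteq K\ast C$ for all $C$. Then $\star$ is the intersection of the operations so obtained. There is at least one, since $\bot\notin K\star\{\top\}$. The construction adapts the successive choice of alternatives behind the theorem of [1].

Fix a finite set $E\supseteq A\cup(A\otimes\psi)\cup\{\bot\}$, and put $X_0=K$. Given consistent belief sets $X_0,\dots,X_{t-1}$, let
$$B_t=E\setminus(X_0\cup\dots\cup X_{t-1}).$$
Thus $\bot\in B_t$. If $B_t$ has no consistent element, put $X_t=\mathcal L$ and stop. Otherwise let $X_t=\mathrm{Cn}_{B_t}(\varphi)$, with $\varphi\in B_t$ chosen as follows.

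(i) If $A\subseteq B_t$, choose $\varphi$ so that $X_t$ does not meet $A\otimes\psi$. To see that this is possible, note that $A\otimes\psi\subseteq B_t$, because the earlier entries are belief sets that do not meet $A$. If every candidate met $A\otimes\psi$, every candidate would also meet $A$. Then $(\star5)$ would give $K\star A=K\star B_t=K\star(A\otimes\psi)$. The last set contains $\psi$ by $(\star1)$ and $(\star2)$, a contradiction.

(ii) If $A\not\subseteq B_t$, choose $\varphi$ so that $X_t$ is consistent. If this were impossible, $(\star5)$ and $(\star2)$ would give $K\star B_t=K\star\{\bot\}\ni\bot$, contrary to $(\star4)$.

In both cases $X_t$ is consistent and $B_{t+1}\subsetneq B_t$, so the process stops. Let $\ast_E$ be the operation that Lemma 1 associates with the resulting list. It satisfies closure, success, confirmation and reciprocity, and it has three further properties.

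- If $C\subseteq E$, then $K\star C\subseteq K\ast_EC$. Indeed, let $X_t$ be the first entry meeting $C$. If $t=0$, use $(\star3)$. Otherwise $C\subseteq B_t$, and $X_t$ respects $C$.
- If $C\subseteq E$ has a consistent element, then $K\ast_EC$ is consistent, by the stopping rule.
- $\psi\notin K\ast_EA$. Indeed, $A$ has a consistent element, since otherwise $K\star A=\mathcal L$. So the first entry meeting $A$ is not the final one. It is either $X_0=K=K\star A$ or an entry chosen under (i), and in both cases it omits $\psi$.

Now take an ultrafilter $\mathcal U$ on the collection of all such $E$ that contains $\{E\mid\chi\in E\}$ for each sentence $\chi$. Define
$$K\ast C=\{\chi\mid\{E\mid\chi\in K\ast_EC\}\in\mathcal U\}.$$
Closure follows from compactness, and success from the finiteness of $C$. Confirmation is immediate. If the hypothesis of reciprocity holds for $\ast$, it holds for $\mathcal U$-almost all $\ast_E$, so the two outcomes coincide. Finally, each $C$ is included in almost all $E$. The three properties above therefore give $K\star C\subseteq K\ast C$, consistency, and $\psi\notin K\ast A$. ∎

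*Proof for Observation 1.* *1.* For $\varphi\in B$, the set $\mathrm{Cn}_B(\varphi)$ meets and respects $B$, so it includes $K\star B$. The converse inclusion follows from (1). *2.* Apply dichotomy to each agent. *3.* If the hypothesis of reciprocity holds for $\star$, it holds for every agent. So $\star$ satisfies reciprocity, and success is the only postulate of Definition 1 that can fail. ∎

*Proof for Observation 2.* $(\star1)$ through $(\star4)$ follow directly from Definition 3. Let $X$ be minimal in $\mathbb X^B$. If $X$ meets $C\subseteq B$, it is minimal in $\mathbb X^C$ and so includes $K\star C$. Hence $X\supseteq\mathrm{Cn}_B(\varphi)$ for some $\varphi\in B$. The hypothesis of $(\star5)$ thus gives $\min\mathbb X^B\subseteq\mathbb X^A\subseteq\mathbb X^B$. By condition 3 of Definition 3, $\min\mathbb X^A=\min\mathbb X^B$. Now apply Theorem 1. ∎

*Proof for Theorem 2.* *From left to right:* For each agent take a standard relation determining it [16, Theorem 5]. Each of the six postulates holds for these relations and is preserved by non-empty intersections. The intersection of the relations determines $\star$.

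*From right to left:* We verify $(\star1)$ through $(\star5)$, using transitivity without mention. By counter dominance, $A\preceq A\otimes\psi$ always holds. We first show:
$$\text{if }A\simeq B,\text{ then }K\star A=K\star B.\tag{2}$$
If $\psi\in K\star A$, then $B\simeq A\otimes\psi$. By counter dominance and coupling, $B\otimes\psi\preceq B\otimes(A\otimes\psi)\simeq B$. So $\psi\in K\star B$, and (2) follows by symmetry.

*Weak success:* $A\otimes\bigvee A\preceq A$ by counter dominance.

*Closure:* Let $\varphi,\psi\in K\star A$ and $\varphi\wedge\psi\vdash\chi$. Since $A\otimes\varphi\simeq A\simeq A\otimes\psi$, counter dominance and coupling give $A\otimes\chi\preceq(A\otimes\varphi)\otimes(A\otimes\psi)\simeq A$. So $\chi\in K\star A$. As $K\star A$ is non-empty, closure follows by compactness.

*Confirmation:* Let $K$ meet $A$. By minimality, $A\otimes\psi\preceq A$ iff $K$ meets $A\otimes\psi$, that is, iff $\psi\in K$.

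*Consistency:* If $\bot\in K\star A$, then $B\preceq A\otimes\bot\preceq A$ for all $B$. By maximality, $A$ has no consistent element.

*Strong cautiousness:* Let $A\subseteq B$ satisfy the hypothesis. Say that a *step* leads from $\chi$ to $\chi\wedge\psi$ if, for some input $C\subseteq B$, the sentence $\chi$ entails an element of $C$ and $\psi\in K\star C$.

A conjunct that can be added to a sentence can be added to any stronger sentence. So the sets $\mathrm{Cn}(\{\chi\})$, for $\chi$ reachable from $\varphi$ in finitely many steps, form a directed family. Their union is a belief set that contains $\varphi$ and respects every $C\subseteq B$. It therefore includes $\mathrm{Cn}_B(\varphi)$. Hence from each $\varphi\in B$ we can reach a sentence $\chi_\varphi$ that entails an element of $A$.

Suppose that $D=D_0\cup\{\chi\}\simeq B$, where $D_0$ may be empty, and that a step leads from $\chi$ to $\chi\wedge\psi$ by means of $C$. We claim that $D'=D_0\cup\{\chi\wedge\psi\}\simeq B$. Put $G=D_0\cup(C\otimes\psi)$. Then
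$$G\preceq C\otimes\psi\simeq C\preceq\{\chi\}\qquad\text{and}\qquad D\simeq B\preceq C\preceq C\otimes\psi .$$
If $D_0\neq\emptyset$, we also have $G\preceq D_0$ and $D\preceq D_0$. Weak union gives $D\simeq G$, and coupling gives $D\simeq D\otimes G$. Every element of $D\otimes G$ entails an element of $D'$. So $D\preceq D'\preceq D\otimes G\simeq D$, which proves the claim.

Start from $B$ and apply the claim to one step at a time. We obtain $B\simeq\{\chi_\varphi\mid\varphi\in B\}$, and hence $A\preceq B$ by counter dominance. Since $A\subseteq B$, also $B\preceq A$. By (2), $K\star A=K\star B$. Theorem 1 completes the proof. ∎

*Proof for Observation 3.* Take a relation $\preceq$ as in Theorem 2, and identify sentences with singletons. Extend the induced partial order on the $\simeq$-classes of sentences to a linear order. Put $K\ast A=K\star\{\varphi\}$, where $\varphi\in A$ has the least class among the elements of $A$. This is well defined by (2), and it agrees with $\star$ on singletons.

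Closure and success are clear. The elements of $K$ form the least class and the inconsistent sentences the greatest, which gives confirmation and consistency. If $\psi\in K\star\{\varphi\}$, then $\psi\preceq\varphi\wedge\psi\simeq\varphi$. So under the hypothesis of reciprocity the two inputs have the same least class, and hence the same outcome. ∎

*Proof for Theorem 3.* *Upper bound:* Let $N$ be finite, and suppose that $\star$ is not sceptical. If it violates one of $(\star1)$ through $(\star4)$ or overlap, then at most three inputs witness this. So assume that it satisfies these postulates. By Theorem 1, there are $A\subseteq B$ that satisfy the hypothesis of $(\star5)$ with $K\star A\neq K\star B$. Below, "respects" and $\mathrm{Cn}_B$ always refer to $\star$.

First, $K$ does not meet $B$. For $K$ respects every input by $(\star3)$, so $\varphi\in B\cap K$ would imply $\mathrm{Cn}_B(\varphi)\subseteq K$. Then $K$ would meet $A$, and both outcomes would be $K$.

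For a world $W\neq K$, let $C_W$ be the union of the inputs $C\subseteq B$ with $K\star C\not\subseteq W$, provided that there are any. If $\psi\in(K\star C)\setminus W$ and $\psi'\in(K\star C')\setminus W$, then closure and overlap give $\psi\vee\psi'\in(K\star(C\cup C'))\setminus W$. Hence $K\star C_W\not\subseteq W$.

A belief set $X$ that respects all the $C_W$ respects every $C\subseteq B$. Suppose instead that $X$ meets $C$ and $K\star C\not\subseteq X$. Choose a world $W\supseteq X$ with $K\star C\not\subseteq W$. As $W$ meets $B$, we have $W\neq K$, and so $C\subseteq C_W$. Then $X$ meets $C_W$, whence $K\star C_W\subseteq X\subseteq W$, a contradiction.

Now let $\star'$ be a sceptical choice revision that agrees with $\star$ on all the $C_W$, and let $\ast$ be an agent for $\star'$. By cautiousness, $K\ast B$ respects all the $C_W$, and hence every $C\subseteq B$. By success it includes $\mathrm{Cn}_B(\varphi)$ for some $\varphi\in B$, so it meets $A$. Thus $K\star A\subseteq K\ast B=K\ast A$. Intersecting over the agents gives
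$$K\star A\subseteq K\star'B=K\star'A.\tag{3}$$
There are two cases.

(i) $K\star A\not\subseteq K\star B$. By (3), $\star'$ disagrees with $\star$ on $B$.

(ii) $K\star A\subsetneq K\star B$. Choose a world $W\supseteq K\star A$ with $K\star B\not\subseteq W$. By weak success $W$ meets $A$, so $W\neq K$ and $C_W=B$. By (3), $K\star'A=K\star B\neq K\star A$.

Which case obtains does not depend on $\star'$. So the $C_W$, together with $B$ in case (i) or $A$ in case (ii), are at most $N+1$ inputs on which no sceptical choice revision agrees with $\star$.

*Lower bound:* An $n$-local class is also $(n+1)$-local, so it suffices to treat finite $n$ with $5\leq n\leq N$. Put $m=n-1$ and $V=\{w\}\cup\{x_i\mid i\in\mathbb Z_m\}$. Let $\mathcal E$ be the edge set of the wheel on $V$. It consists of the *spokes* $S_i=\{w,x_i\}$ and the *rim edges* $R_i=\{x_i,x_{i+1}\}$.

Choose sentences as in Lemma 2 so that $\sigma_e\notin K$ for every $e\in\mathcal E$. If there are more than $n$ worlds, the lemma provides this. Otherwise there are exactly $n$ worlds and $K$ is not one of them. Two of them then include $K$, and we index these by $x_0$ and $x_2$. As $m\geq4$, no edge contains both.

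Let $D(A)=\{e\in\mathcal E\mid[e]\text{ meets }A\}$. Call $A$ *active* if $K$ does not meet $A$ and $D(A)\neq\emptyset$. Call $A$ *$i$-critical* if it is active and $D(A)$ equals
$$D_i=\mathcal E\setminus\{R_{i-1},R_i\}.$$
The only edge in $D_i$ that contains $x_i$ is $S_i$. Define
$$K\star A=\begin{cases}[V\setminus\{x_i\}]&\text{if }A\text{ is }i\text{-critical},\\ [\bigcup D(A)]&\text{if }A\text{ is active but not critical},\\ K\ast_0A&\text{otherwise.}\end{cases}$$

*The operation $\star$ is not sceptical.* Suppose that it is, and let $B=\{\sigma_e\mid e\in\mathcal E\}$. Since $K\star B=[V]$, there is an agent $\ast$ such that $X=K\ast B$ omits $\neg\delta_w$. By success, $X$ contains $\sigma_{S_i}$ for some $i$.

The input $C_i=\{\sigma_e\mid e\in D_i\}$ is $i$-critical, and $X=K\ast C_i$ by cautiousness. So $\neg\delta_{x_i}\in X$, and hence $\delta_w\in X$. Let $C=\{\delta_w,\sigma_{R_0}\}$. Then $X$ meets $C$, and $K\ast C$ meets $B$ by success and closure. Reciprocity gives $X=K\ast C\supseteq K\star C=[R_0]$. Thus $\neg\delta_w\in X$, a contradiction.

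*On any $n$ inputs, $\star$ agrees with a sceptical choice revision.* Let $I\subseteq\mathbb Z_m$. Call a linear ordering of $\mathcal E$ *$I$-admissible* if, for each $i\in I$, the spoke $S_i$ is preceded by an edge not containing $x_i$. Only the first spoke in an ordering can violate this condition.

Regard each ordering $\lambda$ as a list of the sets $[e]$, and let $\star_I$ be the intersection of the $\ast_\lambda$ over all $I$-admissible $\lambda$. It agrees with $\star$ on inputs that are not active. Let $A$ be active and $D=D(A)$. Then $K\star_IA=[U]$, where $U\subseteq\bigcup D$ is the union of the edges that come first among $D$ in some $I$-admissible ordering. We have:

- (a) If $x_i\in\bigcup D$ and $D\neq D_i$, then $x_i\in U$. If a rim edge in $D$ contains $x_i$, list it first, followed by the other rim edges. Otherwise $S_i\in D\subsetneq D_i$. Take $e\in D_i\setminus D$ and begin with $R_{i-1},R_i,e,S_i$. This is admissible because $x_i\notin e$ and $R_{i-1}\cap R_i=\{x_i\}$.
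- (b) If $D=D_i$ and $i\in I$, then $x_i\notin U$ and $w\in U$. The first assertion follows from admissibility. For the second, begin with $R_{i-1},R_i,S_{i+1}$.
- (c) If $D$ contains a spoke and there is some $h\notin I$, then $w\in U$. Begin with $S_h$, followed by the other spokes.

Now let $m+1$ inputs be given. If for some $h$ none of them is $h$-critical, take $I=\mathbb Z_m\setminus\{h\}$. By (a)–(c), $\star_I$ agrees with $\star$ on all of them.

Otherwise at most one of them is not critical, and we take $I=\mathbb Z_m$. By (a) and (b), $\star_I$ agrees with $\star$ except possibly on active, non-critical inputs $A$ for which $D(A)$ contains a spoke. On these inputs $U\cup\{w\}=\bigcup D(A)$. If our non-critical input is of this kind, add the agent $\ast_\lambda$ whose list $\lambda$ has the single entry $[\{w\}]$. This agent returns $[\{w\}]$ on all the given inputs, so the new intersection agrees with $\star$ on all of them. ∎

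*Proof for Observation 4.* Apply Lemma 2 with $V=P$ and $\sigma_P\notin K$. Put $\alpha_p=\sigma_{P\setminus\{p\}}$ and $X_p=[P\setminus\{p\}]$. Let $D(A)=\{p\mid X_p\text{ meets }A\}$. If $K$ meets $A$ or $D(A)=\emptyset$, put $K\star_PA=K\ast_0A$. Otherwise put
$$K\star_PA=\begin{cases}X_p&\text{if }p\text{ is the least element of }D(A),\\ [P]&\text{if }D(A)\text{ has no least element.}\end{cases}$$

Suppose that $P$ is the intersection of linear orders $\lambda_1,\dots,\lambda_k$, regarded as lists of the $X_p$. A non-empty subset of $P$ has a least element iff it has the same first element in every $\lambda_i$. Moreover, $X_p\cap X_q=[P]$ for $p\neq q$. Hence $\star_P$ is the intersection of the $\ast_{\lambda_i}$.

Conversely, let $\ast_1,\dots,\ast_k$ be agents for $\star_P$. Put $p\leq_iq$ iff $\alpha_p\in K\ast_i\{\alpha_p,\alpha_q\}$. This relation is total by success. For transitivity, let $p\leq_iq\leq_ir$ and $X=K\ast_i\{\alpha_p,\alpha_q,\alpha_r\}$. By cautiousness, $\alpha_r\in X$ implies $\alpha_q\in X$, and $\alpha_q\in X$ implies $\alpha_p\in X$. So success gives $\alpha_p\in X$, and cautiousness gives $p\leq_ir$.

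By the definition of $\star_P$, we have $p\leq q$ in $P$ iff $\alpha_p\in K\star_P\{\alpha_p,\alpha_q\}$, that is, iff $p\leq_iq$ for all $i$. Break the ties in each $\leq_i$ by a fixed linear extension of $P$. This yields $k$ linear orders with intersection $P$. ∎

*Proof for Theorem 4.* Let $m=2n+1$. Define $P$ to have *lower* elements $a_i,c_j$ and *upper* elements $b_i,d_j$, where $i\in\mathbb Z_m$ and $1\leq j\leq k-2$. Its only strict comparabilities are these:

- $a_{i-1}<b_i$ and $a_i<b_i$;
- $c_j$ is below every upper element except $d_j$;
- $d_j$ is above every lower element except $c_j$.

*The dimension of $P$ exceeds $k$.* Suppose that $k$ linear orders have intersection $P$. For each $j$, one of them puts $d_j$ before $c_j$. In that order, all other lower elements precede all other upper elements. So these $k-2$ orders are distinct, and none of them puts any $b_i$ before any $a_l$.

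The remaining two orders must therefore put $b_i$ before $a_l$ for each of the $m(m-2)$ incomparable pairs $(a_l,b_i)$. For $1\leq t<m$, any $t$ of the $b_i$ together lie above at least $t+1$ of the $a_l$. So in a linear extension the $t$-th of the $b_i$ precedes at most $m-t-1$ of the $a_l$, and the last precedes none. Two orders thus account for at most $(m-1)(m-2)$ pairs, a contradiction. By the preceding proof, $\star_P$ is sceptical but is not an intersection of $k$ standard choice revisions.

*Removing any $b_i$ leaves dimension at most $k$.* By symmetry, remove $b_0$. Take the two lists
$$a_0,a_1,b_1,a_2,b_2,\dots,a_{m-1},b_{m-1}$$
and
$$a_{m-1},a_{m-2},b_{m-1},a_{m-3},b_{m-2},\dots,a_0,b_1 ,$$
each preceded by all the $c_j$ and followed by all the $d_j$. For each $j$, take one further list: the lower elements other than $c_j$, then $d_j$, then $c_j$, then the remaining upper elements. The intersection of these $k$ orders is $P\setminus\{b_0\}$.

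Let $Q_i$ be obtained from $P$ by making $b_i$ the greatest element. It has dimension at most $k$. So $\star_{Q_i}$, defined with the same sets $X_p$, is an intersection of $k$ standard choice revisions.

The order $Q_i$ extends $P$. Hence $\star_{Q_i}$ and $\star_P$ can differ on $A$ only if $D(A)$ has a least element $p$ in $Q_i$ but none in $P$. In that case $b_i\in D(A)$, the element $p$ is $P$-least in $D(A)\setminus\{b_i\}$, and $p$ is not below $b_i$ in $P$. So the $P$-minimal elements of $D(A)$ are exactly $p$ and $b_i$. For a given $A$, this can happen for at most two values of $i$. Since $m>2n$, on any $n$ inputs $\star_P$ agrees with some $\star_{Q_i}$.

For $k=1$, the class is 2-local by Definition 1. ∎

*Proof for Theorem 5.* Given $n$, take $m>\max(n,2)$. Apply Lemma 2 to $V=\{w\}\cup\{x_j,z_j\mid j\in\mathbb Z_m\}$, with $\sigma_V\notin K$. Put
$$T_j=\{z_j\}\cup\{x_l\mid l\neq j,\ j+1\},\qquad S_j=T_j\cup\{w,x_j\}.$$
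Form an ordered outcome set $M$ with four successive layers, each an antichain: $K$; all the $[S_j]$ and $[T_j]$; the worlds other than $K$; and $\mathcal L$. For $h\in\mathbb Z_m$, obtain $M_h$ from $M$ by adding the chain
$$[S_{h+1}]<[S_{h+2}]<\dots<[S_{h+m}].$$
These orders have finite height, so condition 3 of Definition 3 holds.

Let $I(A)=\{j\mid[S_j]\text{ meets }A\}$ and $J(A)=\{j\mid[T_j]\text{ meets }A\}$. Then $I(A)\subseteq J(A)$. Call $A$ *$j$-critical* if $K$ does not meet $A$ and $I(A)=J(A)=\{j,j+1\}$. Put $K\star A=[S_j\cup T_{j+1}]$ if $A$ is $j$-critical. On all other inputs let $\star$ agree with the operation based on $M$.

We claim that $\star$ agrees with the operation based on $M_h$ on every input $A$ that is not $h$-critical. This is clear if $K$ meets $A$ or $|I(A)|\leq1$. Otherwise let $i$ be the first index of $I(A)$ in the added chain, and put
$$U=S_i\cup\bigcup_{j\in J(A)}T_j .$$
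Then $M_h$ yields $[U]$, and $M$ yields $[U\cup\{x_l\mid l\in I(A)\}]$. If $l\in I(A)$ and $x_l\notin U$, then $J(A)\subseteq\{l-1,l\}$, so $A$ is critical. This proves the claim for non-critical $A$. If $A$ is $j$-critical with $j\neq h$, then $i=j$ and $U=S_j\cup T_{j+1}$, as required.

An input is $h$-critical for at most one $h$, and $m>n$. So on any $n$ inputs $\star$ agrees with an operation based on an ordered outcome set.

It remains to show that $\star$ is not sceptical. Suppose that it is, and let $B=\{\sigma_{S_j}\mid j\in\mathbb Z_m\}$. Then $K\star B=[V]$, so there is an agent $\ast$ such that $X=K\ast B$ omits $\neg\delta_w$. By success, $\sigma_{S_{j+1}}\in X$ for some $j$.

The input $C=\{\sigma_{S_j},\sigma_{S_{j+1}}\}$ is $j$-critical, and $X=K\ast C$ by cautiousness. Hence $\neg\delta_{x_{j+1}}\in X$, and so $\sigma_Z\in X$ for $Z=T_{j+1}\cup\{w\}$. The set $K\ast\{\sigma_Z\}$ contains $\sigma_{S_{j+1}}$ and thus meets $B$. By reciprocity,
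$$X=K\ast\{\sigma_Z\}\supseteq K\star\{\sigma_Z\}=[T_{j+1}].$$
It follows that $\neg\delta_w\in X$, a contradiction. ∎
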